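# Phase Diagrams of Strongly Coupled Networks and the log n Barrier for the Double-Limit Approach to Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quiñinao and Touboul conjectured that a network of $n$ noisy agents with diverging coupling strength $\gamma(n)$ collapses onto its balanced states when these are attractive. They proposed to approach the conjecture through the two iterated limits in $n$ and $\gamma$. We determine how much these limits can tell about networks with globally Lipschitz coefficients. We characterize the functions $\Phi(n,\gamma)\in[0,1]$ that describe the mean net input for large $\gamma$, uniformly in $n$ and at every positive time. The only constraint comes from Grönwall's lemma: $\Phi$ must be asymptotically insensitive to changes of $(1/n,\gamma)$ that are exponentially small in $\gamma$. Every such function is realized by a smooth nine-dimensional network with degenerate noise, from all initial data with bounded second moments. It follows that balance of the McKean–Vlasov limit guarantees short-time balance of the network if and only if $\gamma(n)=O(\log n)$. If $\gamma(n)/\log n\to\infty$, the set of sizes along which balance occurs is arbitrary, even when both iterated limits exist, coincide and are balanced. The sets of exponents $\alpha$ for which a network is balanced along $\gamma=n^\alpha$ at a given time are exactly the $F_{\sigma\delta}$ sets.

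## 1. Introduction

Mean-field descriptions of large networks rest on the assumption that the total input to each agent stays bounded. Neuroscience offers a prominent exception. In the theory of van Vreeswijk and Sompolinsky [1], synaptic weights are of order $n^{-1/2}$, a scaling later measured in cultured networks [2]. The total coupling strength is then $\gamma=\sqrt n$, and activity remains finite because excitation and inhibition cancel.

Quiñinao and Touboul [3] formulated this cancellation as a conjecture on general interacting diffusions with any diverging $\gamma(n)$. They suggested treating $n$ and $\gamma$ as independent parameters, and sending either $n$ to infinity first (their Method M1) or $\gamma$ first (Method M2). Their rigorous results follow M1 for scalar agents with separable coupling. Earlier results on electrically coupled neurons [4, 5] also start from the mean-field equation. What such results imply for the network along a prescribed path $\gamma(n)$ was left open.

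The closest work on that question is due to MacLaurin and Vilanova [6, 7]. They obtain the limit at $\gamma=\sqrt n$ for excitatory–inhibitory networks whose mean activity is linearly stable, and they point out that this hypothesis is absent from [3]. In other settings, a mean-field limit is known to commute with a small-noise limit at the level of large deviations [8], and to fail to commute with a diffusive limit [9]. Instabilities can also end the mean-field approximation at times of order $\log n$ [10].

One might therefore hope to secure the conjecture by assuming everything that the double-limit program could deliver: both iterated limits exist, agree and are balanced, for all initial laws with a second moment. We show that this gives no control on balance once $\gamma(n)\gg\log n$. This is a consequence of a complete description of the time-independent phase diagrams in the $(n,\gamma)$ plane (Theorem 5.1). For instance, there is a smooth network with all these properties which, at $\gamma=\sqrt n$, oscillates at frequency $\gamma$ when $n$ is prime and is balanced otherwise. The theorem is in the spirit of realization results for competitive systems [11] and zero-temperature limits [12], although the construction is different.

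Section 2 fixes the framework and Section 3 gives an elementary example. Section 4 derives constraints on the double limit. Section 5 states the main results, which are discussed in Section 6 and proved in Appendices A–C.

## 2. Mathematical framework

A *network* consists of globally Lipschitz maps $f:\mathbb R^d\to\mathbb R^d$ and $b:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, and a constant matrix $\sigma$. For $n\in\mathbb N$ and $\gamma\ge1$ we consider the one-population model of [3],

$$
dX^j_t=\Big(f(X^j_t)+\frac\gamma n\sum_{k=1}^n b(X^j_t,X^k_t)\Big)dt+\sigma\,dW^j_t,\qquad 1\le j\le n, \tag{2.1}
$$

and write $\mu^{n,\gamma}_t$ for its empirical measure. We also allow $n=\infty$, with $1/\infty=0$ and $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$. In that case $\mu_t^{\infty,\gamma}$ is the law of the associated McKean–Vlasov process. Brackets $\langle\cdot\rangle$ denote integration against $\mu_t^{n,\gamma}$.

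Initial data are independent of the noise. They have *size at most $M$* if $\mathbb E\langle|x|^2\rangle\le M^2$ at time $0$. *I.i.d. data* are drawn independently from a fixed law $\nu$ with finite second moment.

The *imbalance* of a probability measure with finite first moment is the mean net input, in units of $\gamma$:

$$
I(\mu)=\int\Big|\int b(x,y)\,\mu(dy)\Big|\,\mu(dx).
$$

It is Lipschitz for the Wasserstein distance $W_1$, and its zero set is the balance manifold $\mathcal B$ of [3]. The network is *balanced along $\gamma(n)$ at time $t$* if $\mathbb E I(\mu_t^{n,\gamma(n)})\to0$.

In [3], a state $\mu\in\mathcal B$ is called attractive if its support attracts the nearby solutions of

$$
\dot x=\int b(x,y)\,\mu(dy). \tag{2.2}
$$

Conjecture 1 of [3] makes two assertions. If $\mathcal B\neq\emptyset$, some asymptotic solutions remain in $\mathcal B$. If $\mathcal B$ is attractive, solutions starting outside $\mathcal B$ also collapse onto it.

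We will use a further property. A network is *doubly balanced* if, for all i.i.d. data and all $t>0$, the limits

$$
\lim_{\gamma\to\infty}\lim_{n\to\infty}\mu_t^{n,\gamma}\qquad\text{and}\qquad\lim_{n\to\infty}\lim_{\gamma\to\infty}\mu_t^{n,\gamma}
$$

exist for the distance $\mathbb EW_1$ and equal the same deterministic element of $\mathcal B$.

Finally, a function $\Phi:\overline{\mathbb N}\times[1,\infty)\to[0,1]$ is a *phase diagram* if, for some network and some i.i.d. data,

$$
\lim_{\gamma\to\infty}\ \sup_{n\in\overline{\mathbb N}}\big|\mathbb EI(\mu^{n,\gamma}_t)-\Phi(n,\gamma)\big|=0\qquad\text{for every }t>0. \tag{2.3}
$$

## 3. An example: loss of balance at the scaling $\sqrt n$

The iterated limits can be misleading already with linear coupling and nondegenerate noise. Take $d=4$, $\sigma=\mathrm{Id}$, all agents initially at the origin, and

$$
f(x)=(0,0,\sin x_2,0),\qquad b(x,y)=y-x+(0,y_1,0,y_3).
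$$

The balanced states are the Dirac masses at points with $x_1=x_3=0$, and each is globally attractive for (2.2).

The deviation of an agent from the mean is damped at rate $\gamma$ and driven by a bounded force and noise. Hence $\mathbb E\langle|x-\langle x\rangle|\rangle=O(\gamma^{-1/2})$. Averaging the equations gives, with independent Brownian motions $B_1,B_2,B_3$,

$$
\langle x_1\rangle=\frac{B_1}{\sqrt n},\qquad
\langle x_2\rangle=\frac{\gamma}{\sqrt n}\int_0^tB_1\,ds+\frac{B_2}{\sqrt n},\qquad
\langle x_3\rangle=\int_0^t\langle\sin x_2\rangle\,ds+\frac{B_3}{\sqrt n}.
$$

Since $I$ differs from $|(\langle x_1\rangle,\langle x_3\rangle)|$ by at most $\langle|x-\langle x\rangle|\rangle$, we obtain

$$
\mathbb EI(\mu_t^{n,\gamma})=F_t\Big(\frac\gamma{\sqrt n}\Big)+O(n^{-1/2}+\gamma^{-1/2}),\qquad
F_t(\lambda)=\mathbb E\Big|\int_0^t\sin(\lambda V_s)\,ds\Big|,
$$

where $V_s=\int_0^sB_1$. The function $F_t$ is continuous and vanishes at $0$. It is positive on $(0,\infty)$, because Wiener measure has full support. It tends to $0$ at infinity, because

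$$
F_t(\lambda)^2\le\iint_{[0,t]^2}e^{-\lambda^2\operatorname{Var}(V_s-V_r)/2}\,dr\,ds .
$$

Thus the imbalance vanishes in both iterated limits, but not along $\gamma=\sqrt n$.

This example uses a particular initial condition, and its state diverges under M2. The networks of Section 5 have neither defect.

## 4. Constraints on the double limit

The first constraint is the classical coupling estimate [13], with the dependence on $\gamma$ made explicit.

**Lemma 4.1.** *For every network with i.i.d. data there is $C$ such that, for $t\ge0$, $n\in\overline{\mathbb N}$ and $\gamma,\gamma'\ge1$ with $|\gamma-\gamma'|\le1$,*

$$
|\mathbb EI(\mu_t^{n,\gamma})-I(\mu_t^{\infty,\gamma})|\le Ce^{C\gamma t}n^{-1/2},\qquad
|\mathbb EI(\mu_t^{n,\gamma})-\mathbb EI(\mu_t^{n,\gamma'})|\le Ce^{C\gamma t}|\gamma-\gamma'|.
$$

*Proof.* Grönwall's lemma bounds all second moments by $Ce^{C\gamma t}$. Let $Y^j$ be the McKean–Vlasov process with the same initial value and noise as $X^j$. By independence of the $Y^j$,

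$$
\mathbb E\Big|\frac1n\sum_kb(Y^1_t,Y^k_t)-\int b(Y^1_t,y)\,\mu_t^{\infty,\gamma}(dy)\Big|\le Ce^{C\gamma t}n^{-1/2}.
$$

Therefore $D(t)=\mathbb E|X^1_t-Y^1_t|$ satisfies $D(t)\le C\gamma\int_0^t(D(s)+e^{C\gamma s}n^{-1/2})\,ds$, which gives $D(t)\le Ce^{C\gamma t}n^{-1/2}$ with a larger $C$. The first bound follows, since $\mathbb EI(\mu^{n,\gamma}_t)=\mathbb E|\frac1n\sum_kb(X^1_t,X^k_t)|$.

For the second bound, drive the systems with strengths $\gamma$ and $\gamma'$ by the same data and noise. The same argument applies with source term $C|\gamma-\gamma'|e^{C\gamma s}$. ∎

For a function $\Phi$ as in Section 2 and $c>0$, set

$$
\omega_c(\gamma)=\sup\Big\{|\Phi(n,\gamma)-\Phi(n',\gamma')|:\ n,n'\in\overline{\mathbb N},\ \gamma'\ge1,\ \big|\tfrac1n-\tfrac1{n'}\big|+|\gamma-\gamma'|\le e^{-c\gamma}\Big\}.
$$

**Lemma 4.2.** *Every phase diagram satisfies*

$$
\lim_{\gamma\to\infty}\omega_c(\gamma)=0\qquad\text{for every }c>0. \tag{H}
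$$

*Proof.* If $n\ne n'$ and $|1/n-1/n'|\le e^{-c\gamma}$, then

$$
\min(n,n')\ge e^{c\gamma/2}/\sqrt2. \tag{4.1}
$$

Choose $t>0$ with $Ct\le c/8$. By Lemma 4.1, the expected imbalances at time $t$ for the two parameter pairs differ by $O(e^{-c\gamma/8})$. Conclude by (2.3). ∎

Condition (H) does not link the sizes $n$ and $n+1$ in the region $\gamma\gg\log n$. Nondegenerate noise does link them, up to the scaling of [1].

**Proposition 4.3.** *Suppose that $\sigma\sigma^{\mathsf T}$ is invertible, the data are i.i.d., and $\mathbb E|X^1_s|^2$ is bounded uniformly in $n$, $\gamma$ and $s\le t$. Then*

$$
|\mathbb EI(\mu_t^{n+1,\gamma})-\mathbb EI(\mu_t^{n,\gamma})|\le C(\gamma^2/n)^{1/4}.
$$

*Proof.* In the network of size $n+1$, modify the drifts of the first $n$ agents so that they form the network of size $n$. The drift of agent $j\le n$ changes by

$$
\frac\gamma{n+1}\Big(\frac1n\sum_{k\le n}b(X^j,X^k)-b(X^j,X^{n+1})\Big).
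$$

By Girsanov's theorem, the relative entropy of the original law on $[0,t]$ with respect to the modified one is at most $C\gamma^2/n$. By Pinsker's inequality, their total variation distance is at most $C\gamma/\sqrt n$.

The imbalance of the first $n$ agents has bounded second moment under both laws. By Cauchy–Schwarz, its two expectations differ by at most $C(\gamma/\sqrt n)^{1/2}$. Including the last agent in the empirical measure changes the expected imbalance by $O(1/n)$. ∎

## 5. Theoretical Results

Our main theorem states that (H) is the only constraint. Identify $\mathbb R^9$ with $\mathbb R^5\times\mathbb C^2$, with coordinates $x=(v,\theta,u,w,p,z,a)$, and write

$$
\mathbf x(\theta,a)=(0,\theta,0,0,0,0,a).
$$

**Theorem 5.1.** *A function $\Phi:\overline{\mathbb N}\times[1,\infty)\to[0,1]$ is a phase diagram if and only if it satisfies* (H). *In that case it is realized by a network in $\mathbb R^9$ with constant $f$, noise on $v$ only, and smooth $b$ with bounded derivatives of every positive order, which has the following properties.*

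1. *The balance manifold is $\mathcal B=\{\delta_{\mathbf x(\theta,0)}:\theta\in\mathbb R\}$. At $\delta_{\mathbf x(\theta,0)}$, equation* (2.2) *is the global contraction $\dot x=\mathbf x(\theta,0)-x$. Moreover, $I(\delta_{\mathbf x(\theta,a)})=|a|$ for $|a|\le1$.*

2. *Let $\bar\theta_t=t+\langle\theta\rangle|_{t=0}$. For all $0<t_0<T$ and $M>0$,*

$$
\mathbb E\,W_1\Big(\mu_t^{n,\gamma},\ \delta_{\mathbf x(\bar\theta_t,\ \Phi(n,\gamma)e^{\mathrm i\gamma\bar\theta_t})}\Big)\longrightarrow0\qquad\text{as }\gamma\to\infty,
$$

*uniformly in $n\in\overline{\mathbb N}$, in $t\in[t_0,T]$, and in the initial data of size at most $M$.*

The network thus forgets all of its initial condition except one phase, and oscillates at frequency $\gamma$ with the prescribed amplitude $\Phi(n,\gamma)$. Necessity is Lemma 4.2, and properties 1 and 2 imply (2.3). The construction is given in Appendix A and analyzed in Appendix B. It has three stages.

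- **Measuring the parameters.** The variable $u$ relaxes to $1/\gamma$. The variable $p$ counts the agents whose voltage $v$ is extremely close to a given agent's voltage. Noise keeps distinct voltages apart at almost all times, so the count is one and $p$ records $1/n$.
- **Storing $\Phi$.** A smooth function of $(u,p)$ can store arbitrarily fine detail if its amplitude vanishes fast enough as $u\to0$. Condition (H) allows an amplitude $e^{-o(\gamma)}$.
- **Amplifying the stored value.** The variable $z$ passes periodically through a weakly unstable regime, whose period and strength are set by $\theta$ and $w$. Each passage produces a gain $e^{o(\gamma)}$, as in delayed bifurcations [14], while the net contraction over a period erases the initial data. The variable $a$ averages the resulting pulses.

The first consequence gives the exact range of validity of Method M1.

**Corollary 5.2.** *Let $1\le\gamma(n)\to\infty$.*

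(a) *Consider a network with i.i.d. data such that $I(\mu_t^{\infty,\gamma})\to0$ as $\gamma\to\infty$, for every $t>0$. If $\gamma(n)=O(\log n)$, it is balanced along $\gamma(n)$ at all sufficiently small $t>0$. If $\gamma(n)=o(\log n)$, it is balanced at all $t>0$.*

(b) *Let $\xi_n\in[0,1]$, and suppose that $\gamma(n)/\log n\to\infty$ along $\{n:\xi_n\ne0\}$. There is a doubly balanced network as in Theorem 5.1 such that*

$$
\mathbb E\,\big|I(\mu_t^{n,\gamma(n)})-\xi_n\big|\longrightarrow0
$$

*for every $t>0$ and every sequence of initial data of bounded size.*

*In particular, the hypothesis of* (a) *implies short-time balance along $\gamma(n)$ for all networks if and only if $\gamma(n)=O(\log n)$.*

With $\gamma(n)=\sqrt n$ and $\xi_n=1$, the $W_1$ distance from the network to $\mathcal B$ tends to $1$ at every positive time, even if the network starts on $\mathcal B$. For initial data of bounded size, both assertions of Conjecture 1 in [3] therefore fail, even among doubly balanced networks. Taking for $\xi_n$ the indicator of the primes gives the example announced in the introduction.

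The second consequence concerns power laws. Recall that an $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets.

**Corollary 5.3.** *For every network with i.i.d. data and every $t>0$, the set*

$$
\mathcal E=\{\alpha>0:\ \text{the network is balanced along }\gamma=n^\alpha\text{ at time }t\}
$$

*is $F_{\sigma\delta}$. Conversely, for every $F_{\sigma\delta}$ subset of $(0,\infty)$, there is a doubly balanced network as in Theorem 5.1 for which $\mathcal E$ is that subset, for all i.i.d. data and all $t>0$.*

A doubly balanced network may thus be balanced for every exponent except $1/2$, only for the exponent $1/2$, or exactly for the rational exponents.

## 6. Discussion and Conclusion

In the generality of [3], the double-limit program reaches logarithmic coupling and no further. Faster growth does not bring the network into a regime governed by M2 either, since Corollary 5.2(b) places no upper bound on $\gamma(n)$. A proof of balance at $\gamma=\sqrt n$ needs information beyond the iterated limits, such as the stability of the mean activity assumed in [6, 7].

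Our networks lack that stability. Under the coupling term alone, a synchronized state $\mathbf x(\theta,a)$ with $|a|\le1$ obeys $\dot a=\gamma\,\mathrm ia$, so $\mathcal B$ is only neutrally stable. The double balance that we prove concerns fixed times $t>0$, rather than the initial layer $t=O(1/\gamma)$.

The networks of Theorem 5.1 are not meant as biological models. They use smooth non-analytic couplings and the term $k=j$ of (2.1), and the noise acts only on the voltage, as in the FitzHugh–Nagumo networks of [3]. Proposition 4.3 shows that degenerate noise is needed for the full theorem among networks with bounded second moments: otherwise, consecutive sizes behave alike when $\gamma=o(\sqrt n)$. Section 3 shows that the discrepancy between the diagonal and iterated limits needs neither non-analytic couplings nor degenerate noise. We do not characterize the phase diagrams of analytic or nondegenerate networks, and we make no claim about the scalar separable class studied in [3].

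## Appendix A. Construction of the network

Throughout Appendices A and B, $\Phi$ satisfies (H).

### A.1. A smooth version of $\Phi$

**Lemma A.1.** *There are a smooth function $\Psi:\mathbb R\times(4,\infty)\to[0,1]$ and a function $0\le\ell_0(\gamma)=o(\gamma)$ such that $\partial_r\Psi(r,\gamma)=0$ for $|r|\ge2$,*

$$
|\partial^\beta\Psi(r,\gamma)|\le C_\beta e^{|\beta|\ell_0(\gamma)}\ \text{ for all multi-indices }\beta,\qquad
\sup_{n\in\overline{\mathbb N}}|\Psi(1/n,\gamma)-\Phi(n,\gamma)|\xrightarrow[\gamma\to\infty]{}0 .
$$

*Proof.* By (H) and a diagonal argument, there is a positive nonincreasing function $c(\gamma)\to0$ with $\omega_{c(\gamma)}(\gamma)\to0$. For $r\in\mathbb R$, choose $N(r)\in\overline{\mathbb N}$ minimizing $|r-1/N|$. Let $\varrho\ge0$ be smooth, supported in $(-1,1)$, with $\sum_{k\in\mathbb Z}\varrho(\cdot-k)=1$. Set $\delta_m=\frac14e^{-(m+1)c(m-1)}$ and

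$$
\Psi(r,\gamma)=\sum_{m,j,k}\varrho(\gamma-m)\,\varrho\Big(\frac r{\delta_m}-j\Big)\,\varrho\Big(\frac\gamma{\delta_m}-k\Big)\,\Phi\big(N(j\delta_m),k\delta_m\big).
$$

At each point this is a convex combination of at most eight values of $\Phi$. A term contributing at $(1/n,\gamma)$ has $|m-\gamma|<1$ and

$$
\Big|\frac1{N(j\delta_m)}-\frac1n\Big|+|k\delta_m-\gamma|\le3\delta_m\le e^{-\gamma c(\gamma)}.
$$

Hence $|\Psi(1/n,\gamma)-\Phi(n,\gamma)|\le\omega_{c(\gamma)}(\gamma)$. The derivative bounds hold with $\ell_0(\gamma)=(\gamma+2)c(\gamma-2)$. Finally, $N=1$ in all contributing terms when $r\ge2$, and $N=\infty$ when $r\le-2$. ∎

### A.2. The scales

**Lemma A.2.** *There is a smooth, odd, increasing bijection $\varphi:\mathbb R\to(-1,1)$, with bounded derivatives that all vanish at $0$, such that*

$$
\varphi'(w)\ge\frac{\varphi(w)}w\log\frac1{\varphi(w)}\qquad(w>0), \tag{A.1}
$$

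*and such that $w_\gamma=\varphi^{-1}(1/\gamma)$ satisfies $\gamma e^{-3/w_\gamma}\ge\ell_0(\gamma)+\sqrt\gamma$ for large $\gamma$.*

*Proof.* Choose $\Gamma_k$ such that $\ell_0(\gamma)+\sqrt\gamma\le\gamma e^{-3(k+1)}$ for $\gamma\ge\Gamma_k$. Let $\psi$ vanish on $(-\infty,0]$, and let $\psi''$ be a sum of nonzero nonnegative smooth bumps, one in each interval $(\frac1{k+1},\frac1k)$. If their heights decrease fast enough, then $\psi$ is smooth and $\psi(1/k)\le1/\Gamma_k$ for all $k$. It is also convex, positive on $(0,\infty)$ and affine on $[1,\infty)$.

Put $\varphi=e^{-1/\psi}$ on $(0,\infty)$ and extend it as an odd function. Convexity gives $\psi'\ge\psi/w$, which is (A.1). If $w_\gamma\in(\frac1{k+1},\frac1k]$, then $1/\gamma\le\varphi(1/k)\le\psi(1/k)\le1/\Gamma_k$. Thus $\gamma\ge\Gamma_k$, and the last claim follows. ∎

Note that $w_\gamma\to0$. Define the following functions of $\gamma$:

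$$
R=\frac1{w_\gamma},\qquad K=R^2,\qquad \ell=\gamma e^{-3R},\qquad L=\gamma e^{-2R},\qquad \Lambda=\frac{\gamma e^{-R}}{K}.
$$

As $\gamma\to\infty$,

$$
1\ll R\ll K,\qquad R\le\log\gamma,\qquad \ell_0+\sqrt\gamma\le\ell\ll L\ll\Lambda,\qquad R\Lambda\ll\gamma. \tag{A.2}
$$

By (A.1), $\varphi'(w_\gamma)\ge1/\gamma$ for large $\gamma$. Hence every derivative of $w_\gamma$, and of these five functions, is bounded by a power of $\gamma$.

### A.3. The gain

The equation $y'=\Lambda(\cos s-\frac12)y+1$ has the positive $2\pi$-periodic solution

$$
y_\Lambda(s)=\int_0^\infty e^{\Lambda E(s,r)}\,dr,\qquad E(s,r)=\sin s-\sin(s-r)-\frac r2 .
$$

Let $\bar y(\Lambda)$ be its mean over a period.

**Lemma A.3.** *For $\Lambda\ge1$ and $k\ge1$,*

$$
C^{-1}e^{\Lambda/2}\le\bar y(\Lambda)\le2e^{2\Lambda},\qquad |\bar y^{(k)}(\Lambda)|\le C_k\,\bar y(\Lambda),\qquad \max y_\Lambda\le C\Lambda\,\bar y(\Lambda).
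$$

*Proof.* We have $E\le2-r/2$, while $E(\pi/3,2\pi/3)=\sqrt3-\pi/3>1/2$. This gives the first pair of bounds.

Differentiating $k$ times in $\Lambda$ inserts a factor $E^k$. On $r\le8$ we have $|E|\le6$, so this range contributes at most $6^k\bar y$. On $r\ge8$ we have $-r\le E\le-r/4$, so the contribution is bounded by a constant depending on $k$.

Finally, $y_\Lambda'\ge-\frac32\Lambda y_\Lambda$. Hence $y_\Lambda$ stays above $e^{-3/2}\max y_\Lambda$ on an interval of length $1/\Lambda$. ∎

We calibrate the stored signal by the factor

$$
\kappa(\gamma)=\frac{RK}{\gamma^2\,\bar y(\Lambda)}.
$$

By Lemma A.3 and (A.2), for large $\gamma$ and all $k\ge0$,

$$
\kappa\ge e^{-3\Lambda},\qquad|\kappa^{(k)}|\le C_k\gamma^{C_k}e^{-\Lambda/2}. \tag{A.3}
$$

### A.4. The equations

Fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Fix a smooth function $\varsigma:[0,\infty)\to(0,1]$, equal to $1$ on $[0,2]$ and to $3/r$ for $r\ge4$. Put

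$$
S(z)=\varsigma(|z|)\,z,\qquad \eta(w)=\frac{\varphi(w)}w .
$$

Let $u_*>0$ be small. For $w>0$ and $0<u<2u_*$, define

$$
\begin{aligned}
g(\theta,w)&=\chi(w)\,\chi(w\theta)\,e^{-1/w}\big(\cos(\theta/w^2)-\tfrac12\big),\\
q(v,u)&=\chi(u/u_*)\,e^{-L}\,\chi(e^{2\ell}v),\\
h(\theta,u,p)&=\chi(u/u_*)\,\chi(u\theta)\,\kappa\,\Psi(e^Lp,1/u)\,e^{\mathrm i\theta/u}.
\end{aligned}
$$

In these formulas $\ell$, $L$ and $\kappa$ are evaluated at $1/u$, so the three functions do not depend on the actual coupling strength. Extend them by zero for the other values of $w$ and $u$.

These extensions are smooth, and bounded together with all their derivatives. Indeed, $w\theta$ and $u\theta$ are bounded on the relevant supports, $e^{2\ell}v$ is bounded on the support of $q$, and $e^Lp$ is bounded on the support of $\partial_r\Psi$. Each derivative of $g$, $q$ and $h$ is therefore respectively

$$
O(w^{-C}e^{-1/w}),\qquad O(u^{-C}e^{-L+C\ell}),\qquad O(u^{-C}e^{-\Lambda/2+CL}),
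$$

with $C$ depending on the derivative. By (A.2), these bounds tend to zero as $w\downarrow0$ or $u\downarrow0$. The functions $S$ and $\eta$ are also smooth, and bounded with all their derivatives.

Each agent obeys

$$
\begin{aligned}
dv&=-\gamma v\,dt+dW,\\
\dot\theta&=1+\gamma\big(\langle\theta\rangle-\theta\big),\\
\dot u&=1-\gamma u,\\
\dot w&=1+\gamma\big(\langle w-\varphi(w)\rangle-w\big),\\
\dot p&=\gamma\Big(\int q(v-\tilde v,\tilde u)\,\mu^{n,\gamma}_t(d\tilde x)-p\Big),\\
\dot z&=\gamma\big(\langle\,\mathrm iz+(1+g(\theta,w))S(z)+h(\theta,u,p)\,\rangle-z\big),\\
\dot a&=\gamma\big(\langle\,\mathrm ia+(1-\eta(w))S(a)+S(z)\,\rangle-a\big).
\end{aligned} \tag{A.4}
$$

This is of the form (2.1), with $f=(0,1,1,1,0,0,0)$ and with $b$ as regular as claimed.

*Proof of property 1 in Theorem 5.1.* Let $\mu\in\mathcal B$. On its support, $v=u=0$ and the coordinates $\theta,w,z,a$ are constant. Since $q(\cdot,0)=0$, also $p=0$. Thus $\mu$ is a Dirac mass.

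The $w$ equation gives $\varphi(w)=0$, so $w=0$ and $g=h=\eta=0$. The $z$ equation becomes $(\mathrm i-1+\varsigma(|z|))z=0$, so $z=0$. In the same way $a=0$.

Conversely, substitution gives $b(x,\mathbf x(\theta,0))=\mathbf x(\theta,0)-x$. It also gives $b(\mathbf x(\theta,a),\mathbf x(\theta,a))=\mathbf x(0,\mathrm ia)$ for $|a|\le1$. ∎

## Appendix B. Convergence of the network

We prove property 2 of Theorem 5.1. The saturation $S$ is handled by the following comparison.

**Lemma B.1.** *Let $\dot U=\gamma(S(U)-U)+G(t)S(U)+F(t)$, with $G$ real and $G\ge-\gamma$. For $t\ge t_1$,*

$$
|U(t)|\le e^{\int_{t_1}^tG}\,|U(t_1)|+\int_{t_1}^te^{\int_r^tG}\,|F(r)|\,dr .
$$

*While $|U|\le2$, the equation is $\dot U=GU+F$.*

*Proof.* The equation reads $\dot U=[G-(1-\varsigma(|U|))(\gamma+G)]U+F$. The bracket is real and at most $G$, with equality when $|U|\le2$. ∎

Fix $t_0,T,M$ and put $\tau=t_0/5$. Write $\Phi=\Phi(n,\gamma)$, and denote population means by $\bar w,\bar z,\bar a$. The mean of $\theta$ is $\bar\theta_t$. Let $M_0$ be the initial value of $\langle|x|\rangle$, so that $\mathbb EM_0^2\le M^2$.

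**Step 1: a priori bounds.** The deviations of $\theta,w,z,a$ from their means, and the deviation of $u$ from $1/\gamma$, equal their initial values multiplied by $e^{-\gamma t}$. In particular,

$$
\dot{\bar w}=1-\gamma\varphi(\bar w)+O(\gamma M_0e^{-\gamma t}). \tag{B.1}
$$

Since $w\varphi(w)\ge0$, this gives $|\bar w|\le C(1+M_0)$ on $[0,T]$.

Both $\bar z$ and $\bar a$ solve equations of the form $\dot U=\gamma((\mathrm i-1)U+O(1))$, and each $p$ solves $\dot p=\gamma(-p+O(1))$. Thus every coordinate other than $v$ has mean modulus at most $C(1+M_0)$ on $[0,T]$. The voltages are Ornstein–Uhlenbeck processes, and

$$
\mathbb E\langle|v|\rangle\le Me^{-\gamma t}+\gamma^{-1/2}. \tag{B.2}
$$

**Step 2: near-collisions are rare.** For finite $n$, set

$$
Q=\frac\gamma{n^2}\sum_{j\ne k}\int_0^T\mathbf 1\{|v^j_s-v^k_s|\le2e^{-2\ell}\}\,ds .
$$

For $n=\infty$, set $Q=\gamma\int_0^T\mathbb P(|v_s-\tilde v_s|\le2e^{-2\ell})\,ds$, where $\tilde v$ is an independent copy of $v$.

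Given the initial data, each difference of voltages is Gaussian with variance $(1-e^{-2\gamma s})/\gamma\ge\frac12\min(s,1/\gamma)$. Hence $\mathbb EQ\le C\gamma^{3/2}e^{-2\ell}$. For a fixed $M_1$, consider the event

$$
\Omega_1=\{M_0\le M_1,\ Q\le e^{-3\ell/2}\}.
$$

Since $\ell\ge\sqrt\gamma$, Markov's inequality gives $\mathbb P(\Omega_1^c)\le M^2/M_1^2+o(1)$.

In Steps 3–6 we work on $\Omega_1$ with $\gamma$ large. All $O$ and $o$ terms are uniform in $n$, in the data, in the outcome in $\Omega_1$, and in time over the stated interval. They may depend on $t_0,T,M_1$.

**Step 3: the variable $w$.** We claim that

$$
\bar w=w_\gamma+O(\gamma^{-2})\qquad\text{on }[\tau,T]. \tag{B.3}
$$

Let $\hat w$ solve $\dot{\hat w}=1-\gamma\varphi(\hat w)$ with $\hat w(\tau/2)=\bar w(\tau/2)$. By (B.1) and the monotonicity of $\varphi$, we have $|\bar w-\hat w|=O(e^{-\gamma\tau/2})$ from time $\tau/2$ on.

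Define $w_\pm$ by $\gamma\varphi(w_-)=\frac12$ and $\gamma\varphi(w_+)=2$. Both tend to zero. Outside $[w_-,w_+]$, the solution $\hat w$ moves toward this interval with speed at least $1/2$. Outside any fixed neighborhood of $0$, its speed tends to infinity with $\gamma$. As $\hat w(\tau/2)$ is bounded, $\hat w$ enters $[w_-,w_+]$ before time $3\tau/4$, and it stays there.

On that interval, (A.1) gives $\gamma\varphi'\ge\log(\gamma/2)/(2w_+)$. Thus, for $t\ge\tau$,

$$
|\hat w-w_\gamma|\le(\gamma/2)^{-\tau/(8w_+)}\le\gamma^{-2},
$$

which proves (B.3).

Since $\bar\theta_t$ is bounded, the cutoffs in $g(\bar\theta_t,w_\gamma)$ equal $1$. The functions $g$ and $\eta$ are Lipschitz, so on $[\tau,T]$,

$$
G(t):=\gamma g(\bar\theta_t,\bar w)=G_0(t)+O(1/\gamma),\qquad \gamma\eta(\bar w)=R+O(1/\gamma), \tag{B.4}
$$

where $G_0(t)=\Lambda K(\cos K\bar\theta_t-\frac12)$. Both $G$ and $\gamma\eta(\bar w)$ are $o(\gamma)$.

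**Step 4: the signal.** For finite $n$,

$$
p^j_t=e^{-\gamma t}p^j_0+\gamma\int_0^te^{-\gamma(t-s)}\frac1n\sum_kq(v^j_s-v^k_s,u^k_s)\,ds .
$$

Replacing each $u^k_s$ by $1/\gamma$ costs $O(\gamma te^{-\gamma t})$. The term $k=j$ then contributes $e^{-L}(1-e^{-\gamma t})/n$. The other terms, averaged over $j$, contribute at most $e^{-L}Q$. For $n=\infty$ the same computation applies without the diagonal term. Since $L$ and $\ell$ are $o(\gamma)$, we obtain on $[\tau,T]$

$$
\big\langle|e^Lp-1/n|\big\rangle\le2e^{-3\ell/2}. \tag{B.5}
$$

As $|\partial_r\Psi|\le Ce^\ell$, Lemma A.1 gives $\langle\Psi(e^Lp,\gamma)\rangle=\Phi+o(1)$.

Replacing $(\theta,u)$ by $(\bar\theta_t,1/\gamma)$ in $\langle h\rangle$ costs $O(e^{-\gamma\tau})$. This is $o(\kappa)$, by (A.3) and $\Lambda=o(\gamma)$. Therefore

$$
\langle h\rangle=\kappa\,e^{\mathrm i\gamma\bar\theta_t}\big(\Phi+o(1)\big)\qquad\text{on }[\tau,T]. \tag{B.6}
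$$

**Step 5: amplification.** Set $Z=e^{-\mathrm i\gamma\bar\theta_t}\bar z$. Replacing $\langle(1+g)S(z)\rangle$ by its value at the means again costs $O(e^{-\gamma\tau})=o(\kappa)$. Since $S$ commutes with rotations, (B.6) gives, on $[\tau,T]$,

$$
\dot Z=\gamma(S(Z)-Z)+G(t)S(Z)+\gamma\kappa\big(\Phi+o(1)\big).
$$

By (B.4), $e^{\int_r^tG}=(1+o(1))\,e^{\int_r^tG_0}$. Also,

$$
\int_r^tG_0\le2\Lambda-\tfrac12\Lambda K(t-r)\le-\Lambda\qquad\text{if }t-r\ge\tau. \tag{B.7}
$$

The definitions of $y_\Lambda$ and $\kappa$ give the exact identity

$$
\gamma\kappa\int_{-\infty}^te^{\int_r^tG_0}\,dr=\frac R\gamma\,\Pi(t),\qquad \Pi(t):=\frac{y_\Lambda(K\bar\theta_t)}{\bar y(\Lambda)}, \tag{B.8}
$$

where $\bar\theta_t$ is extended affinely to negative times. The function $\Pi$ is positive, has period $2\pi/K$ and mean $1$, and is bounded by $C\Lambda$.

Apply Lemma B.1 from time $\tau$, using the bound on $|Z(\tau)|$ from Step 1. On $[2\tau,T]$,

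$$
|Z|\le Ce^{-\Lambda}+CR\Lambda/\gamma=o(1). \tag{B.9}
$$

The equation for $Z$ is therefore linear on $[2\tau,T]$. Its Duhamel kernel is positive, so the $o(1)$ errors in the source remain relative errors. By (B.7) and (B.8),

$$
Z(t)=\frac R\gamma\,\Pi(t)\big(\Phi+o(1)\big)+O(e^{-\Lambda})\qquad\text{on }[3\tau,T]. \tag{B.10}
$$

**Step 6: averaging the pulses.** Set $A=e^{-\mathrm i\gamma\bar\theta_t}\bar a$. By Step 1, (B.4), (B.10) and $\gamma e^{-\Lambda}\to0$, on $[3\tau,T]$ we have

$$
\dot A=\gamma(S(A)-A)-\big(R+O(1/\gamma)\big)S(A)+R\,\Pi(t)\big(\Phi+o(1)\big)+o(1),
$$

where the $O(1/\gamma)$ term is real. Over one period of $\Pi$, the weight $e^{-R(t-r)}$ varies by the factor $e^{2\pi R/K}=1+o(1)$. Since $\Pi$ is positive with mean $1$,

$$
\int_{-\infty}^tRe^{-R(t-r)}\,\Pi(r)\,dr=1+o(1). \tag{B.11}
$$

Lemma B.1, applied from time $3\tau$, gives $|A|\le Ce^{-R\tau}+1+o(1)\le2$ on $[4\tau,T]$. The equation for $A$ is linear on that interval. Duhamel's formula from time $4\tau$, together with (B.11) and $R\to\infty$, yields

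$$
A(t)=\Phi+o(1)\qquad\text{on }[5\tau,T]=[t_0,T]. \tag{B.12}
$$

**Step 7: conclusion.** The distance $W_1$ from a measure to a Dirac mass is the mean distance to its location. On $\Omega_1$, the contribution of all coordinates other than $v$ is $o(1)$, by Step 1, (B.3), (B.5), (B.9) and (B.12).

On $\Omega_1^c$, Step 1 and Cauchy–Schwarz bound the expectation of that contribution by $C(1+M)\,\mathbb P(\Omega_1^c)^{1/2}$, with $C$ independent of $M_1$. The voltage is controlled by (B.2). Letting $\gamma\to\infty$ and then $M_1\to\infty$ proves property 2, and completes the proof of Theorem 5.1. ∎

## Appendix C. Proofs of the corollaries

**Lemma C.1.** *Let $\Phi:\overline{\mathbb N}\times[1,\infty)\to[0,1]$ satisfy the following conditions:*

- *$\Phi(\infty,\cdot)=0$, and each $\Phi(n,\cdot)$ is $1$-Lipschitz with bounded support;*
- *for each $c>0$ and all sufficiently large $\gamma$, $\Phi(n,\gamma)=0$ whenever $\log n\ge c\gamma$.*

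*Then $\Phi$ satisfies* (H), *and the network of Theorem 5.1 is doubly balanced.*

*Proof.* In the definition of $\omega_c$, pairs with $n=n'$ contribute at most $e^{-c\gamma}$. For pairs with $n\ne n'$, both values of $\Phi$ vanish for large $\gamma$, by (4.1). This proves (H).

Take i.i.d. data, and let $\theta_\nu$ be the mean of $\theta$ under $\nu$. For fixed $\gamma$, propagation of chaos [13] gives $\mu_t^{n,\gamma}\to\mu_t^{\infty,\gamma}$. By Theorem 5.1, the latter tends to $\delta_{\mathbf x(\theta_\nu+t,0)}$ as $\gamma\to\infty$.

For fixed $n$, Theorem 5.1 gives $\mu_t^{n,\gamma}\to\delta_{\mathbf x(\bar\theta_t,0)}$ as $\gamma\to\infty$. By the law of large numbers, this also tends to $\delta_{\mathbf x(\theta_\nu+t,0)}$. ∎

*Proof of Corollary 5.2.* If $\gamma(n)\le C_0\log n$ for large $n$, the first error in Lemma 4.1 is at most $Cn^{CC_0t-1/2}$. It tends to zero for $t<1/(2CC_0)$. This proves (a), since $C_0$ can be taken arbitrarily small when $\gamma(n)=o(\log n)$.

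For (b), set

$$
\Phi(n,\gamma)=\xi_n\,\big(1-|\gamma-\gamma(n)|\big)_+,\qquad\Phi(\infty,\gamma)=0 .
$$

If $\Phi(n,\gamma)\ne0$, then $\xi_n\ne0$ and $\gamma(n)\le\gamma+1$. By hypothesis, this is incompatible with $\log n\ge c\gamma$ for large $\gamma$. Lemma C.1 and Theorem 5.1 apply, and $\Phi(n,\gamma(n))=\xi_n$.

If $\gamma(n)/\log n$ is unbounded, take for $\xi_n$ the indicator of a subsequence along which it diverges. The resulting network satisfies the hypothesis of (a), but is not balanced along $\gamma(n)$ at any $t>0$. ∎

*Proof of Corollary 5.3.* By Lemma 4.1, the map $\alpha\mapsto\mathbb EI(\mu_t^{n,n^\alpha})$ is continuous. Hence

$$
\mathcal E=\bigcap_{k}\bigcup_N\bigcap_{n\ge N}\big\{\alpha:\ \mathbb EI(\mu_t^{n,n^\alpha})\le1/k\big\}
$$

is $F_{\sigma\delta}$.

For the converse we use a form of the Hahn–Sierpiński description of convergence sets [15], which we prove for completeness. Write the complement of the given set as $\bigcup_k\bigcap_jU_{k,j}$, with $U_{k,j}\subset(0,\infty)$ open and decreasing in $j$.

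For each $(k,j)$, choose a countable, locally finite family of compactly supported Lipschitz functions $U_{k,j}\to[0,1/k]$, such that at each point of $U_{k,j}$ at least one of them equals $1/k$. Extend them by zero. List all these families in a single sequence $(\zeta_m)$, adding zero functions if the list is finite.

If $\alpha\in\bigcap_jU_{k,j}$ for some $k$, then $\zeta_m(\alpha)=1/k$ infinitely often. Otherwise, for each $k$, only finitely many functions with first index $k$ are nonzero at $\alpha$, and so $\zeta_m(\alpha)\to0$. Thus $\zeta_m(\alpha)\to0$ exactly on the given set.

Choose increasing integers $n_m\ge3$ so large that $\zeta_m$ is $(\log n_m)$-Lipschitz and vanishes below $(\log n_m)^{-1/2}$. Set

$$
\Phi(n_m,\gamma)=\zeta_m\Big(\frac{\log\gamma}{\log n_m}\Big),
$$

and $\Phi(n,\cdot)=0$ for all other $n\in\overline{\mathbb N}$. Each $\Phi(n,\cdot)$ is $1$-Lipschitz with bounded support, and $\Phi(n,\gamma)\ne0$ implies $\log n\le(\log\gamma)^2$. Lemma C.1 applies. Since $\Phi(n_m,n_m^\alpha)=\zeta_m(\alpha)$, Theorem 5.1 gives the result. ∎

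## References

[1] C. van Vreeswijk and H. Sompolinsky, *Chaos in neuronal networks with balanced excitatory and inhibitory activity*, Science 274 (1996).

[2] J. Barral and A. D. Reyes, *Synaptic scaling rule preserves excitatory–inhibitory balance and salient neuronal network dynamics*, Nat. Neurosci. 19 (2016).

[3] C. Quiñinao and J. Touboul, *Balanced dynamics in strongly coupled networks*, arXiv:2501.11769.

[4] C. Quiñinao and J. Touboul, *Clamping and synchronization in the strongly coupled FitzHugh–Nagumo model*, SIAM J. Appl. Dyn. Syst. 19 (2020).

[5] A. Blaustein and F. Filbet, *Concentration phenomena in FitzHugh–Nagumo equations: a mesoscopic approach*, SIAM J. Math. Anal. 55 (2023).

[6] J. MacLaurin and P. Vilanova, *The hydrodynamic limit of neural networks with balanced excitation and inhibition*, arXiv:2412.17273.

[7] J. MacLaurin and P. Vilanova, *The kinetic limit of balanced neural networks*, arXiv:2505.18481.

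[8] S. Herrmann and J. Tugaut, *Mean-field limit versus small-noise limit for some interacting particle systems*, arXiv:1409.1159.

[9] M. G. Delgadino, R. S. Gvalani and G. A. Pavliotis, *On the diffusive-mean field limit for weakly interacting diffusions exhibiting phase transitions*, arXiv:2001.03920.

[10] D. Han-Kwan and T. T. Nguyen, *Instabilities in the mean field limit*, J. Stat. Phys. 162 (2016).

[11] S. Smale, *On the differential equations of species in competition*, J. Math. Biol. 3 (1976).

[12] L. Gayral, M. Sablik and S. Taati, *Characterisation of the set of ground states of uniformly chaotic finite-range lattice models*, Nonlinearity 38 (2025), 075011.

[13] A.-S. Sznitman, *Topics in propagation of chaos*, Lecture Notes in Math. 1464, Springer, 1991.

[14] S. M. Baer, T. Erneux and J. Rinzel, *The slow passage through a Hopf bifurcation: delay, memory effects, and resonance*, SIAM J. Appl. Math. 49 (1989).

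[15] W. Sierpiński, *Sur l'ensemble des points de convergence d'une suite de fonctions continues*, Fund. Math. 2 (1921).
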